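# Optimal efficiency and robustness of smooth-threshold estimators in longitudinal generalized linear models with parametric marginals

Claude

*Autonomous unpublished manuscript*

**Highlights**

- The score and the working correlation of robust smooth-threshold estimating equations are replaced by a convex program.
- For sparse models with bounded covariates, the oracle property holds with $p\gg n$ and adversarial outliers.
- With parametric marginals and a fixed number of active covariates, the limiting covariance is optimal for arbitrary within-subject dependence.
- In the same setting, the exact local minimax constant is attained for every known, vanishing fraction of corrupted subjects and responses.

**Abstract.** Lv, Yang and Guo (2015) proved an oracle property for robust smooth-threshold estimating equations with a fixed number of covariates and uncorrupted data. We modify their estimator so that it learns its estimating function. Covariates and cluster sizes are bounded, and eigenvalue and minimum signal conditions are assumed. An initial estimator is needed, which we construct for known dispersion and for Gaussian responses. With $s$ active covariates among $p$, and $k$ corrupted subjects among $n$, the oracle property holds when $s^2\log p=o(n)$, $s\log n=o(\sqrt n)$ and $k=o(\sqrt{n/s})$.

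Suppose further that $s$ is fixed, the subjects are identically distributed and the marginal distributions are parametric. The within-subject dependence may be any function of the active covariates and finitely many specified others. Then the limiting covariance is the smallest possible in a local minimax sense. For Gaussian, Poisson and gamma responses with known dispersion, it is strictly smaller than that of Lv et al. for every choice of their tuning parameter and working correlation. More generally, given bounds of order $o(n)$ on the numbers of corrupted subjects and corrupted single responses, we find the exact local minimax error margin for each active coefficient over all estimators, and attain it.

**Keywords:** Adversarial contamination; Generalized estimating equations; Longitudinal data; Oracle property; Semiparametric efficiency

## 1. Introduction

In a longitudinal study, a single response is usually much easier to model than the dependence among the responses of one subject. The generalized estimating equations (GEE) of Liang and Zeger (1986) therefore use a working correlation, and their robust versions pass the residuals through a bounded score (He et al., 2005; Fan et al., 2012). Lv et al. (2015) combined the score $\psi_\gamma(t)\propto t\exp(-t^2/\gamma)$ with the smooth-threshold equations of Ueki (2009) and Li et al. (2013). Their main theorem concerns fixed $p$ and uncorrupted data. It gives selection consistency, and asymptotic normality with the sandwich covariance of the true submodel.

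Related theory allows the dimension to grow (Wang et al., 2012; Gauss and Nagler, 2024). Fu et al. (2021) proved the oracle property for robust smooth-threshold equations when $p^3=o(n)$. Zhou and Zhang (2026) learn a covariate-dependent covariance in sparse mean models with $s^3=o(n)$, and match the GEE weighted by the true covariance. That benchmark is optimal when only the mean is specified (Chamberlain, 1987). These results do not cover corrupted samples.

Two questions remain. The first is how small the oracle covariance can be. Apart from symmetric errors, a robust score is centred by means of the marginal distribution of the response, and this distribution carries information that GEE ignores. Models with known or parametric marginals were studied without covariates by Bickel et al. (1991) and Peng and Schick (2004); see also Prokhorov and Schmidt (2009). Medovikov et al. (2024) obtain an efficient sieve estimator when there is a single copula with a smooth log-density and finite information.

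The second question is how efficiency should be traded against robustness. For parametric models this is answered by Huber (1968), Hampel et al. (1986) and Rieder (1980, 1994). Shen (1995) characterized optimal bounded influence functions in semiparametric models. Armstrong and Kolesár (2021), following Donoho (1994), balance variance and bias for locally misspecified moment conditions. In longitudinal regression the optimal score depends on the unknown dependence, so it must be learned from the corrupted sample.

We answer both questions for bounded covariates and cluster sizes, under the conditions in the Appendix.

(i) The oracle property holds with $p\gg n$, growing $s$ and adversarial outliers. The covariance is asymptotically no larger than that of any smooth bounded GEE score supplied to the procedure (Theorem 1).

(ii) For parametric marginals, identically distributed subjects and fixed $s$, the covariance reaches the efficiency bound. The dependence may vary with the active covariates and finitely many specified others, and it need not be smooth or have a density. Growing $s$ is covered under a structural condition (Theorem 2).

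(iii) In the same setting with fixed $s$, suppose that at most $k_1$ subjects and $k_2$ single responses are corrupted, where $k_1+k_2=o(n)$ and both bounds are known. To first order, the smallest error margin for a coefficient at one-sided level $\alpha$ is
$$
\inf_h\Big\{\frac{z}{\sqrt n}\|h\|_2+\frac{k_1}{n}N_1(h)+\frac{k_2}{n}N_2(h)\Big\}.
$$
Here $z=\Phi^{-1}(1-\alpha)$, $h$ ranges over influence functions that are additive over visits, and $N_1,N_2$ are the sensitivities of $h$ to one subject and to one response. The lower bound holds locally for all estimators, and our estimator attains it (Theorem 3).

Combining many scores is the idea of quadratic inference functions (Qu et al., 2000), and ridge-regularized moment weighting is due to Carrasco and Florens (2000). The overshoot criterion and the duality with testing come from Huber, Rieder and Donoho. We claim no novelty for the selection step. To our knowledge, the exact constant under unrestricted dependence and its attainment from corrupted data are new.

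Section 2 presents the estimator and the theorems. Section 3 treats implementation, Section 4 gives two exact examples, and Section 5 concludes. Conditions and proofs are in the Appendix.

## 2. Methodology

### 2.1. Smooth-threshold equations with a learned score

The subjects $O_i=(m_i,X_i,Z_i,Y_i)$, $i=1,\dots,n$, are independent, with $Y_i=(y_{i1},\dots,y_{im_i})^T$ and $m_i\le m$. The design may be fixed or random. The $d\times p$ matrix $X_i$ has rows $x_{ij}^T$, with zero rows for missing visits, and $\eta_i=X_i\beta_0$. The vector $Z_i$ has fixed length and contains covariates that may affect the dependence. When $p$ is fixed, it can contain all of them.

For known dispersion, $d=m$. An unknown log-dispersion is treated as an active coordinate of $\beta_0$, picked out by one extra row of $X_i$. Theorems 2 and 3 use the marginal model
$$
y_{ij}\mid m_i,X_i,Z_i\ \sim\ f_j(\cdot\,;\eta_i),\qquad j\le m_i, \tag{1}
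$$
with known densities $f_j$. Theorem 1 needs only centred scores.

After seeing the data, an adversary may replace $k_1$ subjects, covariates included, and change $k_2$ further single responses. Put $k=k_1+k_2$. Covariates are scaled to $[-1,1]$, and corrupted values are clipped to this range.

Let $S$ be the active set and $s=|S|$. From an initial estimator $\hat\beta^{(0)}$ and $\tau\ge0$, define
$$
\hat\delta_l=\min\{1,\lambda/|\hat\beta_l^{(0)}|^{1+\tau}\},\qquad \hat S=\{l:\hat\delta_l<1\},
$$
with $\hat\delta_l=0$ for the dispersion. We describe the next steps for $\hat S=S$. In general, $\hat S$ replaces $S$.

Drop the subject index and write $U=(m_i,Z,X_S)$ and $\tilde x=(1,\operatorname{vec}(X_S)^T)^T$. A *dictionary* is a sequence of bounded scores $G_1,G_2,\dots$, each a function of $(U,Y,\eta)$. With $G=(G_1,\dots,G_K)^T$, set
$$
g(O;\beta)=\tilde x\otimes G(U,Y,X_S\beta),\qquad\beta\in\mathbb R^s .
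$$

Under (1), call the dictionary *complete* if it has two properties. First, each element is a sum over $j\le m_i$ of functions of $(U,y_j,\eta)$. These are bounded together with two derivatives in $\eta$, and are centred under $f_j(\cdot;\eta)$ for every $\eta$. Second, the dictionary contains a nonzero multiple of each function
$$
1\{j\le m_i\}\,1\{U\in\mathcal B\}\,\zeta(\eta)\,\{1(y_j\le q)-F_j(q;\eta)\}. \tag{2}
$$
Here $F_j$ is the marginal distribution function, $q$ is rational, and $\mathcal B$ is a rational box in finitely many coordinates of $U$, which we pad with zeros. The function $\zeta$ ranges over a countable family of smooth functions. For each compact subset of a bounded open rational box, the family contains a function between the indicators of the two sets.

Let $\tilde\beta\in\mathbb R^s$ be a starting value. Let $\hat g$, $\hat\Omega$ and $\hat\Gamma$ be the averages of $g$, $gg^T$ and $-\partial g/\partial\beta^T$ at $\tilde\beta$ over the observed sample. Define
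$$
N_1(v;\beta)=\sup_{o,o'}|v^Tg(o;\beta)-v^Tg(o';\beta)|,
$$
where the supremum is over all possible observations. Define $N_2(v;\beta)$ in the same way over pairs that differ in one response only.

For nonnegative weights $\theta=(\theta_0,\theta_1,\theta_2)$ with sum one and a ridge parameter $\rho>0$, put
$$
\hat R(v)=\theta_0(v^T\hat\Omega v)^{1/2}+\theta_1N_1(v;\tilde\beta)+\theta_2N_2(v;\tilde\beta),
$$
$$
\hat v_l=\arg\min\{\hat R(v)^2+\rho\|v\|^2:\ \hat\Gamma^Tv=e_l\}, \tag{3}
$$
where $e_l$ is the $l$th unit vector. We solve the linearized smooth-threshold equations
$$
(1-\hat\delta_l)\,n\,\hat v_l^T\{\hat g-\hat\Gamma(\beta-\tilde\beta)\}-\hat\delta_l\beta_l=0,\qquad l\in\hat S,
$$
and set the other coordinates to zero. The solution is
$$
\hat\beta_l=\frac{n(1-\hat\delta_l)}{n(1-\hat\delta_l)+\hat\delta_l}\,\check\beta_l,\qquad \check\beta_l=\tilde\beta_l+\hat v_l^T\hat g . \tag{4}
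$$
If $\hat\Gamma$ lacks full column rank, we take $\check\beta=\tilde\beta$.

### 2.2. Asymptotic properties

Let $\Omega$ and $\Gamma$ be the average expectations of $gg^T$ and $-\partial g/\partial\beta^T$ at $\beta_{0S}$ for uncorrupted subjects. Put
$$
B=\{\Gamma^T(\Omega+\rho I)^{-1}\Gamma\}^{-1}\Gamma^T(\Omega+\rho I)^{-1},\qquad V_n=B\Omega B^T .
$$
Define $\hat B$ and $\hat V$ likewise from $\hat\Omega$ and $\hat\Gamma$. For $\theta=(1,0,0)$, the rows of $\hat B$ are the $\hat v_l^T$.

**Theorem 1.** *Assume (C1)–(C5), $\theta=(1,0,0)$ and $k=o(\sqrt{\rho n/s})$. For every adversary:*

*(a) $\Pr(\hat S=S)\to1$ and $\|\hat\beta-\beta_0\|=O_p(\sqrt{s/n})$.*

*(b) $\|\hat V-V_n\|=o_p(1)$. For unit vectors $a_n$ with $\liminf a_n^TV_na_n>0$,*
$$
\sqrt n\,a_n^T(\hat\beta_S-\beta_{0S})/(a_n^T\hat Va_n)^{1/2}\xrightarrow{d}N(0,1).
$$

*(c) Let the coordinates of $u(U,Y,\eta)\in\mathbb R^d$ be fixed multiples of dictionary elements. Suppose that the average expected Jacobian of $X_S^Tu$ has a bounded inverse, and let $V^u$ be the sandwich covariance of this estimating function. Then $V_n\preceq V^u+C\rho I$.*

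**Remark 1.** A suitable $\rho$ exists whenever $s\log n=o(\sqrt n)$ and $k=o(\sqrt{n/s})$. The estimating function of Lv et al. has the form $X_S^Tu$ once its leverage weights are included in $Z$. Part (c) therefore compares the two estimators for fixed designs, and for symmetric errors of unknown distribution.

Now let the subjects be identically distributed under (1), and let $P$ be the law of $(U,Y)$. Statements about visit $j$ refer to the event $j\le m_i$. The marginal scores are $\ell_j=X_S^T\dot f_j/f_j$, where the dot denotes the gradient in $\eta$. Let $\mathscr H$ consist of the sums
$$
h=\sum_{j\le m_i}h_j(U,y_j),\qquad h_j\text{ bounded},\quad E(h_j\mid U)=0,
$$
identified with their tuples of components. Put $L(h)=\sum_jE(h_j\ell_j)$. An influence function for $a^T\beta_{0S}$ is an $h$ with $L(h)=a$. The Appendix shows that there is a matrix $V_*$ with
$$
a^TV_*a=\inf\{Eh^2:\ h\in\mathscr H,\ L(h)=a\}. \tag{5}
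$$

**Theorem 2.** *Assume the conditions of Theorem 1, (C6) and identically distributed subjects.*

*(a) If $s$ and $P$ are fixed, then $V_n\to V_*$ and*
$$
\sqrt n(\hat\beta_S-\beta_{0S})\xrightarrow{d}N(0,V_*).
$$
*No condition is placed on the within-subject dependence, and $V_*$ may be singular.*

*(b) If $s$ and $P$ vary with $n$ and (C7) holds, then $\|V_n-V_*\|\to0$.*

*(c) Every additive $h$ with centred square-integrable components and $L(h)=a$ has $Eh^2\ge a^TV_*a$. The inequality is strict if $h$ is bounded, $Eh^2>0$, and the marginals are Gaussian, Poisson or gamma.*

**Remark 2.** For known dispersion, GEE with any covariate-dependent covariance has an additive influence function, and so does the estimator of Lv et al. The latter influence function is bounded. Thus in the three families of part (c), $V_*$ is strictly smaller than their covariance in every direction, for every $\gamma$ and every working correlation.

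### 2.3. Influence function and minimax optimality

Fix $s$ and a law $P$ satisfying (1) with active coefficients $\beta^*$. Assume that $b^T\ell_j=0$ for all $j$ only if $b=0$. Let $\Pi$ be the law with the same marginals of $(U,y_j)$ under which the responses are independent given $U$.

For $h\in\mathscr H$, let $\bar h_j(U)$ and $\underline h_j(U)$ be the essential supremum and infimum of $h_j(U,\cdot)$. Define
$$
N_1(h)=\operatorname{ess\,sup}_\Pi h-\operatorname{ess\,inf}_\Pi h,\qquad N_2(h)=\max_j\operatorname{ess\,sup}(\bar h_j-\underline h_j),
$$
$$
\omega_\theta(a)=\inf\{\theta_0\|h\|_{L^2(P)}+\theta_1N_1(h)+\theta_2N_2(h):\ h\in\mathscr H,\ L(h)=a\}.
$$
Fix $\alpha\in(0,1/2)$, let $z=\Phi^{-1}(1-\alpha)$, and put
$$
r_n=\frac z{\sqrt n}+\frac kn,\qquad \theta^{(n)}=\frac1{r_n}\Big(\frac z{\sqrt n},\frac{k_1}n,\frac{k_2}n\Big).
$$
Call a sequence of models (1) with identically distributed subjects *local* if $\beta_{0S}\to\beta^*$ and the law of $(U,Y)$ tends to $P$ in total variation.

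**Theorem 3.** *Assume (C6), $k=o(n)$ and $\theta^{(n)}\to\theta$.*

*(a) Use the weights $\theta^{(n)}$ in (3) and put $\hat\omega_l=\hat R(\hat v_l)$. Consider any local sequence satisfying (C1)–(C5), any adversary and any $l\in S$. Then $\hat\omega_l\le\omega_\theta(e_l)+o_p(1)$. For each sign and every $\epsilon>0$,*
$$
\limsup_n\Pr\{\pm(\hat\beta_l-\beta_{0l})>r_n(\hat\omega_l+\epsilon)\}\le\alpha .
$$

*(b) Let $0\le w<\omega_\theta(a)$. There are two local sequences, with coefficients $\beta^\pm$, and adversaries for them, such that every estimator $T_n$ based on the corrupted $(U_i,Y_i)$ satisfies*
$$
\liminf_n\max\big[\Pr\nolimits_-\{T_n-a^T\beta^->r_nw\},\ \Pr\nolimits_+\{a^T\beta^+-T_n>r_nw\}\big]>\alpha .
$$
*This holds even if $T_n$ is allowed to depend on $S$ and $P$.*

**Remark 3.** The minimax margin is therefore $r_n\{\omega_\theta(e_l)+o(1)\}$, and (a) also gives a confidence interval. The function $\theta\mapsto\omega_\theta(a)$ is concave and upper semicontinuous on a simplex, hence continuous. This gives the formula in Section 1. Columns of $X$ outside $U$ cannot help when they are independent of $Y$ given $U$, because (b) can generate them by a common kernel.

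**Remark 4.** Taking $k=0$ in (b) shows that an estimator that is asymptotically $N(0,V)$ along all local sequences has $V\succeq V_*$. Also $\|L(h)\|\le CN_2(h)\le CN_1(h)$, so
$$
\omega_\theta(a)\ge\theta_0(a^TV_*a)^{1/2}+c(\theta_1+\theta_2)\|a\| .
$$
Hence the range $k=o(\sqrt n)$ in Theorem 2(a) cannot be enlarged by any estimator that is valid along all local sequences.

## 3. Issues in practical implementation

### 3.1. Initial estimators and the dispersion

Let $\varrho(y,t)$ be convex and twice differentiable in $t$, with $|\varrho'|\le2$. Assume that $\varrho'(y_{ij},x_{ij}^T\beta_0)$ has conditional mean zero given the covariates. For a generalized linear model with known dispersion and increasing link, take $\varrho'(y,t)=E_t\tanh(Y)-\tanh(y)$, where $E_t$ is the mean at linear predictor $t$. For symmetric errors, take $\varrho(y,t)=\log\cosh(y-t)$.

Let $\hat\beta^{(0)}$ minimize
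$$
n^{-1}\sum_{i,j}\varrho(y_{ij},x_{ij}^T\beta)+\lambda_0\|\beta\|_1,\qquad \lambda_0=8m\{\sqrt{\log(np)/n}+k/n\}.
$$
Obtain $\tilde\beta$ by repeating this fit on the columns in $\hat S$, with $|\hat S|$ in place of $p$. For Gaussian responses with unknown variance, estimate the variance by
$$
-2\log\Big\{n^{-1}\sum_i\cos(y_{i1}-x_{i1}^T\tilde\beta)\Big\}.
$$
Finally, put
$$
w_{ij}=\min\Big\{1,\inf_{|t|\le1}\varrho''(y_{ij},x_{ij}^T\beta_0+t)\Big\},\qquad H=n^{-1}\sum_{i,j}E(w_{ij}x_{ij}x_{ij}^T).
$$

**Proposition 1.** *Let the dispersion be known, or the responses Gaussian. Assume (C1), $s\lambda_0\to0$, and $v^THv\ge c\|v\|^2$ whenever $\|v\|_1\le4\sqrt s\|v\|$. Then (C4) holds provided that $\sqrt s\lambda_0=o(\lambda^{1/(1+\tau)})$ and the active regression coefficients are at least $3\lambda^{1/(1+\tau)}$ in absolute value.*

### 3.2. Algorithm and tuning parameters

*Step 1.* Compute $\hat\beta^{(0)}$, $\hat S$ and $\tilde\beta$.

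*Step 2.* Form $\hat g$, $\hat\Omega$ and $\hat\Gamma$.

*Step 3.* Solve (3) for each $l\in\hat S$ and apply (4).

No iteration is needed. Step 3 has a closed form when $\theta=(1,0,0)$. Otherwise it is a convex program whose objective contains suprema over the sample space. The weights $\theta^{(n)}$ take over the role of $\gamma$. For fixed $s$ and $k=o(n/\log^4n)$, the choice $\rho=1/\log n$ satisfies (C5).

## 4. Examples

**Example 1 (gain in efficiency).** Let $y_j=\beta+\varepsilon_j$, $j=1,2$, with standard normal marginal errors. The function $T(x)=\Phi^{-1}\{2\Phi(|x|)-1\}$ is even and preserves the standard normal law. With probability $\pi_0$ let $\varepsilon_2=T(\varepsilon_1)$, and otherwise let the errors be independent.

For odd $\psi$, the variables $\psi(\varepsilon_1)$ and $\psi(\varepsilon_2)$ are uncorrelated. By the Cauchy–Schwarz inequality, every GEE based on such a score has asymptotic variance at least $1/2$. This includes $\psi_\gamma$ and the GEE with the true covariance.

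For $\pi_0<1$, the function
$$
h=\varepsilon_1+\{\varepsilon_2-\pi_0T(\varepsilon_1)\}/(1-\pi_0^2)
$$
satisfies $E(h\mid\varepsilon_j)=\varepsilon_j$ for both $j$. So $L(h')=E(hh')$ for every additive $h'$, and
$$
V_*=\frac1{Eh^2}=\frac{1-\pi_0^2}{2-\pi_0^2}.
$$
The gain is unbounded as $\pi_0\to1$. At $\pi_0=1$, the function $\varepsilon_2-T(\varepsilon_1)$ vanishes almost surely and has $L=1$. Then $V_*=0$, and our estimator has error $o_p(n^{-1/2})$.

**Example 2 (many outliers).** Consider the linear model with standard normal marginal errors and $k\gg\sqrt n$, and let $x_j$ denote the active covariates at visit $j$. Whatever the dependence,
$$
\omega_{(0,1,0)}(a)=\sqrt{2\pi}\,\sup\{a^Tb:\ E\max_j|x_j^Tb|\le1\},
$$
$$
\omega_{(0,0,1)}(a)=\sqrt{2\pi}\,\sup\Big\{a^Tb:\ E\sum_j|x_j^Tb|\le1\Big\}.
$$
To see this, note that
$$
b^TL(h)\le(2\pi)^{-1/2}E\sum_j|x_j^Tb|(\bar h_j-\underline h_j).
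$$
Under $N_1(h)\le1$, the ranges $\bar h_j-\underline h_j$ sum to at most one. The right side is then maximized, with equality, by $\frac12\operatorname{sign}(x_j^Tb\,\varepsilon_j)$ at a visit with largest $|x_j^Tb|$. Under $N_2(h)\le1$, it is maximized by using this function at every visit. These are the support functions of the convex sets $\{L(h):N_1(h)\le1\}$ and $\{L(h):N_2(h)\le1\}$, whose gauges are the two constants.

So for corrupted subjects the constant is governed by the most informative visit of each subject, whereas for corrupted responses all visits contribute.

## 5. Concluding remarks

For parametric marginals and fixed $s$, one convex program gives the optimal oracle covariance and the optimal trade-off between variance and contamination bias.

The results have limits. They concern a modified estimator and bounded covariates. Optimality requires a correct marginal model and is local in $P$, with no rate for $V_n\to V_*$. Theorem 3 treats one coefficient at a time and uses known bounds $k_1,k_2$. When $p$ grows, the covariates $Z$ must be supplied, whereas Zhou and Zhang (2026) screen for them. We have not studied finite-sample performance or the cost of solving (3).

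## Appendix

The letters $c$ and $C$ denote positive constants, and matrix norms are operator norms unless marked otherwise. Put $\varepsilon_n=\sqrt{s\log n/n}+sk/n$ and $\lambda_*=\lambda^{1/(1+\tau)}$.

**(C1)** The integers $m,d$ are fixed, the entries of $X_i,Z_i$ lie in $[-1,1]$, and $\|\beta_0\|_\infty\le C$. Moreover, $T=\sup_{\|u\|=1}n^{-1}\sum_i(u^T\tilde x_i)^4$ has $ET\le C$.

**(C2)** The dictionary does not depend on $n$. For every $K$, the vector $G$ and its first two derivatives in $\eta$ have Euclidean norm at most one everywhere. Also $E\{G(U_i,Y_i,\eta_i)\mid U_i\}=0$.

**(C3)** The smallest singular value of $\Gamma$ is at least $c$ for large $n$.

**(C4)** The regression coordinates satisfy $\|\hat\beta^{(0)}-\beta_0\|_\infty=o_p(\lambda_*)$, and the active ones have $|\beta_{0l}|\ge3\lambda_*$. On $\{\hat S=S\}$, $\|\tilde\beta-\beta_{0S}\|=O_p(\varepsilon_n)$.

**(C5)** $K\to\infty$, $K\le n$, $\rho\to0$, and $s\log n/\sqrt n+sk/n=o(\rho^4)$.

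**(C6)** Model (1) holds and the dictionary is complete. The $f_j$ are positive densities with respect to a measure $\nu$ on $\mathbb R$. The maps $\eta\mapsto f_j(\cdot;\eta)$ are twice continuously differentiable from $\mathbb R^d$ into $L^1(\nu)$, with locally bounded Fisher information.

**(C7)** The law of $Y$ given $U$ is a fixed kernel $Q(\cdot\mid W)$, where $W=(m_i,Z,\eta)$. The law of $W$ is at most $C\mu$ for a fixed probability measure $\mu$. For $\mu$-almost every $W$, the kernel has the marginals (1), their Fisher information is at most $C$, and
$$
\operatorname{var}\Big\{\sum_jh_j(y_j)\,\Big|\,W\Big\}\ge c\sum_j\operatorname{var}\{h_j(y_j)\mid W\}
$$
for all square-integrable $h_j$.

**Remark 5.** The bound on $T$ is automatic for fixed $s$. The norm bound in (C2) is achieved by rescaling the elements. Condition (C6) covers Gaussian, logistic, log-linear Poisson and log-linear gamma marginals. In the setting of Theorem 3, Lemma 2 below gives (C3) along every local sequence. For the two losses in Section 3.1, the condition on $H$ also passes from $P$ to the sequences in Theorem 3(b), because the entries of $H$ converge uniformly.

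By (C4), with probability tending to one, $\hat S=S$ and $\hat\delta_l\le1/2$ on $S$. We work on this event. There (4) gives
$$
|\hat\beta_l-\check\beta_l|\le|\check\beta_l|/n. \tag{A.1}
$$
Write $\Delta=\tilde\beta-\beta_{0S}$. Let $\bar g(\beta)$, $\bar\Omega(\beta)$ and $\bar\Gamma(\beta)$ be the averages over the uncorrupted sample, and let $\bar g=\bar g(\beta_{0S})$.

**Lemma 1.** *Under (C1), (C2), (C4) and (C5), we have $\|\Omega\|+\|\Gamma\|\le C$, $E\|\bar g\|^2\le Cs/n$, and*
$$
\|\hat\Omega-\Omega\|+\|\hat\Gamma-\Gamma\|=O_p(\varepsilon_n).
$$
*There is a vector $\Xi_n$ with $\|\Xi_n\|=O_p(\varepsilon_n^2)$ such that, for all $l$,*
$$
\check\beta_l-\beta_{0l}=\hat v_l^T\bar g+\hat v_l^T\{\hat g-\bar g(\tilde\beta)\}+\hat v_l^T\Xi_n. \tag{A.2}
$$

**Proof.** Identify a unit vector $v$ with a matrix $M$ of unit Frobenius norm, so that $v^Tg=\tilde x^TMG$. This function and its first two derivatives in $\eta$ are bounded by $\|M^T\tilde x\|$. For unit $b$, Minkowski's inequality gives
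$$
n^{-1}\sum_i\|M^T\tilde x_i\|^4\le T,\qquad n^{-1}\sum_i\|X_{iS}b\|^4\le d^2T .
$$
Hölder's inequality now bounds $\|\Omega\|$ and $\|\Gamma\|$. It also shows that $\bar\Omega(\beta)$ and $\bar\Gamma(\beta)$ are Lipschitz with constant $CT^{3/4}=O_p(1)$. The bound on $\bar g$ follows from centring and $\|g\|^2\le Cs$.

We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). For independent centred $d_1\times d_2$ matrices $A_i$ with $\|A_i\|\le b_0$, and with $\|\sum EA_iA_i^T\|$ and $\|\sum EA_i^TA_i\|$ at most $\sigma^2$,
$$
\Pr\Big(\Big\|\sum_iA_i\Big\|\ge t\Big)\le(d_1+d_2)\exp\{-t^2/(2\sigma^2+2b_0t/3)\}.
$$
For the centred summands of $n\bar\Omega(\beta_{0S})$ and $n\bar\Gamma(\beta_{0S})$, the preceding bounds give $b_0\le Cs$, $\sigma^2\le Cns$ and $d_1+d_2\le Cn^2$. So both averages are within $O_p(\sqrt{s\log n/n})$ of their means. Corruption changes either average by at most $Csk/n$. Together with the Lipschitz property, this proves the matrix bounds.

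Since $\hat\Gamma^T\hat v_l=e_l$, (A.2) holds with
$$
\Xi_n=\bar g(\tilde\beta)-\bar g+\hat\Gamma\Delta=\int_0^1\{\hat\Gamma-\bar\Gamma(\beta_{0S}+t\Delta)\}\,dt\;\Delta .
$$
Both factors are $O_p(\varepsilon_n)$. □

**Proof of Theorem 1.** Put $A=\Omega+\rho I$. By (C3) and Lemma 1, $BAB^T=(\Gamma^TA^{-1}\Gamma)^{-1}\preceq CI$. Hence $\|V_n\|\le C$ and $\|B\|\le C\rho^{-1/2}$.

The identity $\hat A^{-1}-A^{-1}=\hat A^{-1}(A-\hat A)A^{-1}$, applied to both inverses in $B$, gives $\|\hat B-B\|=O_p(\varepsilon_n\rho^{-3})$. Since $\varepsilon_n=o(\rho^4)$, it follows that $\|\hat V-V_n\|=o_p(1)$.

The bound on $k$ gives $\varepsilon_n=O(\sqrt{s\log n/n})$. By (A.2) and (C5),
$$
\sqrt n\,\|\check\beta-\beta_{0S}-B\bar g\|
=O_p\Big(\frac{\sqrt s\,\varepsilon_n}{\rho^3}+k\sqrt{\frac s{\rho n}}+\frac{\sqrt n\,\varepsilon_n^2}{\sqrt\rho}\Big)=o_p(1). \tag{A.3}
$$
Since $E\|B\bar g\|^2=\operatorname{tr}(V_n)/n\le Cs/n$, (A.1) gives (a), and (A.3) also holds for $\hat\beta_S$.

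The variables $a_n^TBg(O_i;\beta_{0S})$ are independent and centred, with average variance $a_n^TV_na_n$. They are bounded by $C\sqrt{s/\rho}=o(\sqrt n)$. Lindeberg's theorem proves (b).

For (c), write $X_S^Tu=Jg$, where $\|J\|\le C$, and put $B'=(J\Gamma)^{-1}J$. Then $B'\Gamma=I$. The Gauss–Markov inequality gives
$$
V_n\preceq BAB^T\preceq B'AB'^T\preceq V^u+C\rho I. \qquad\square
$$

From now on (C6) holds, except in the proof of Proposition 1. Differentiating the centring identity of each dictionary element gives
$$
\Gamma^Tv=L\{v^Tg(\cdot\,;\beta_{0S})\}. \tag{A.4}
$$
Let $R$ be $\hat R$ with $\Omega,\beta_{0S}$ in place of $\hat\Omega,\tilde\beta$, and put $F(v)=R(v)^2+\rho\|v\|^2$. We repeatedly use the following consequence of (C3). Adding $\Gamma(\Gamma^T\Gamma)^{-1}(a-\Gamma^Tv)$ to $v$ enforces $\Gamma^Tv=a$ and moves $v$ by at most $C\|a-\Gamma^Tv\|$. We call this *correcting* $v$.

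**Lemma 2.** *In the setting of Section 2.3, let $h\in\mathscr H$ and $\epsilon>0$. There is a fixed vector $v$, with finitely many nonzero entries, such that $h'=v^Tg(\cdot\,;\beta^*)$ satisfies*
$$
\|h'-h\|_2+\|L(h')-L(h)\|\le\epsilon,\qquad N_i(v;\beta^*)\le N_i(h)+\epsilon\quad(i=1,2).
$$
*Consequently, if $K\to\infty$, $\rho\to0$ and the weights tend to $\theta$, then along every local sequence*
$$
\limsup_n\min\{F(v):\Gamma^Tv=a\}\le\omega_\theta(a)^2 .
$$

**Proof.** Let $\overline H$ and $\underline H$ be the essential supremum and infimum of $h$ under $\Pi$. Almost surely, the vector $(\bar h_j,\underline h_j)_j$ lies in the compact set defined by
$$
\underline h_j\le0\le\bar h_j,\qquad \sum_j\bar h_j\le\overline H,\qquad \sum_j\underline h_j\ge\underline H,\qquad \bar h_j-\underline h_j\le N_2(h).
$$
Approximate this vector in probability by step functions on rational boxes with values in the same set. Approximate each $h_j$ in probability by a rational step function of $(U,y_j)$. Clip it between the approximate envelopes, and call the result $\psi_j$.

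The functions $c_j(U)=\int\psi_jf_j(\cdot\,;X_S\beta^*)\,d\nu$ tend to zero in probability as the approximations improve. They are uniformly continuous on each box. Subdivide the boxes until $\sum_jc_j$ varies by less than $\epsilon/4$ on each. Let $D$ be the union of the boxes on which $|\sum_jc_j|\le\epsilon/2$ throughout. Then $P(U\in D)\to1$. Put
$$
h'=1\{U\in D\}\sum_{j\le m_i}(\psi_j-c_j).
$$
This is a finite combination of the functions (2), with $\zeta=1$ on the range of $X_S\beta^*$. It takes values in $[\underline H-\epsilon/2,\overline H+\epsilon/2]$ everywhere, and one response can change it by at most $N_2(h)$. Its components are uniformly bounded and converge in probability to the $h_j$. Dominated convergence proves the first claim.

For a fixed $v$, the quantities $\Gamma^Tv$, $v^T\Omega v$ and $N_i(v;\beta_{0S})$ converge along a local sequence to their values at $(P,\beta^*)$. This is because $g$ and its first derivative are bounded and Lipschitz in $\beta$. Linear independence of the marginal scores makes $L$ onto $\mathbb R^s$. Applying the first claim to functions with $L(h)=e_1,\dots,e_s$ therefore gives (C3).

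Now apply it to an $h$ within $\epsilon$ of the infimum $\omega_\theta(a)$, and correct $v$. Since $R(v)\le C\|v\|$ for fixed $s$, the upper limit in the lemma is at most $\{\omega_\theta(a)+C\epsilon\}^2$. □

**Proof of Theorem 2.** By (C3) and (A.4), $L$ is onto. Choose $h^0\in\mathscr H^s$ with $L(h^0_l)=e_l$. Let $h^*$ be the residual of $h^0$ after projection in $L^2(P)$ on the closure of $\ker L$, and put $V_*=Eh^*h^{*T}$.

For $h\in\mathscr H$ we have $h-L(h)^Th^0\in\ker L$. Hence
$$
E(h^*h)=V_*L(h),\qquad E(h^*\mid U,y_j)=V_*\ell_j, \tag{A.5}
$$
where the second identity follows by taking $h$ with a single component. By truncation, the first identity extends to square-integrable components. So $L(h)=a$ implies
$$
Eh^2=a^TV_*a+E(h-a^Th^*)^2 .
$$
Since $a^Th^*$ lies in the closure of $\{h\in\mathscr H:L(h)=a\}$, this proves (5) and the inequality in (c).

If equality holds for a bounded $h$, then $a^TV_*\ell_j=E(h\mid U,y_j)$ is bounded for each $j$. In the three families, a linear combination of the marginal scores that is bounded in $y_j$ must vanish. Linear independence, which follows from (C3), gives $V_*a=0$ and thus $Eh^2=0$. This proves (c).

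By (A.4) and (5), $V_n\succeq V_*$ always holds. For fixed $P$, Lemma 2 with $\theta=(1,0,0)$ gives $\limsup a^TV_na\le a^TV_*a$. Part (a) follows from (A.3) and Lindeberg's theorem, or from Chebyshev's inequality when $a^TV_*a=0$.

For (b), work first under $\mu\otimes Q$. By (C7), the sums of conditionally centred square-integrable functions $h_j(W,y_j)$ form a closed space. The functional $h\mapsto\sum_jE(h_j\dot f_j/f_j)$ is bounded on it. Its Riesz representer is an additive $\mathbb R^d$-valued function $u$ with
$$
E(u\mid W,y_j)=\dot f_j/f_j .
$$
Multiply each coordinate of this identity by the corresponding component of $u$, sum over $j$, and use (C7). This shows that $u$ and its components have bounded conditional second moments given $W$.

Truncate the components, approximate them in $L^4$ by combinations of products of box indicators, functions $\zeta$ and indicators $1(y_j\le q)$, and centre them. For every $\epsilon>0$ this yields a fixed combination $u'$ of the functions (2) with
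$$
\int\{E(\|u-u'\|^2\mid W)\}^2d\mu\le\epsilon^4 .
$$
Under the $n$th law, (C1), (C7) and the Cauchy–Schwarz inequality give, for unit $b$,
$$
E\{b^TX_S^T(u-u')\}^2\le C\epsilon^2 .
$$

Put $\mathcal I_n=E(X_S^Tuu^TX_S)$, so that $\mathcal I_n\preceq CI$. We have $L(h)=E(X_S^Tu\,h)$ for $h\in\mathscr H$. With (A.4) and (C3), this gives $\mathcal I_n\succeq cI$. With the Cauchy–Schwarz inequality, it gives $V_*\succeq\mathcal I_n^{-1}$.

For unit $a$ and large $n$, write $a^T\mathcal I_n^{-1}X_S^Tu'=v^Tg$. Uniformly in $a$,
$$
\|v\|\le C_\epsilon,\qquad \|\Gamma^Tv-a\|\le C\epsilon,\qquad v^T\Omega v\le a^T\mathcal I_n^{-1}a+C\epsilon .
$$
Correcting $v$ gives $V_n\preceq\mathcal I_n^{-1}+(C\epsilon+C'_\epsilon\rho)I$. Since $V_n\succeq V_*\succeq\mathcal I_n^{-1}$, part (b) follows. □

**Proof of Theorem 3(a).** Let $v_n$ minimize $F$ subject to $\Gamma^Tv=e_l$, and write $\hat v=\hat v_l$. Since $s$ is fixed, $R$ and $\hat R$ are bounded by $C\|\cdot\|$. By (C3) and Lemma 1, both minimal values are bounded with probability tending to one. Hence $\|v_n\|$ and $\|\hat v\|$ are at most $C\rho^{-1/2}$.

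Lemma 1 and the Lipschitz property of $g$ give $|\hat R(v)-R(v)|\le O_p(\varepsilon_n^{1/2})\|v\|$ uniformly in $v$. On a ball of radius $C\rho^{-1/2}$, the two objectives therefore differ by $O_p(\varepsilon_n^{1/2}/\rho)$. Both are $C\rho^{-1/2}$-Lipschitz there.

Correct $\hat v$ to a vector $v'$ satisfying the population constraint, and correct $v_n$ to satisfy the sample constraint. Each moves by $O_p(\varepsilon_n\rho^{-1/2})$. Optimality of $\hat v$ and strong convexity of $F$ give
$$
\rho\|v'-v_n\|^2\le F(v')-F(v_n)=O_p(\varepsilon_n^{1/2}/\rho).
$$
By (C5), $\|\hat v-v_n\|=o_p(1)$. Thus $\hat\omega_l=R(v_n)+o_p(1)\le\omega_\theta(e_l)+o_p(1)$ by Lemma 2. Likewise $\hat\sigma=(\hat v^T\hat\Omega\hat v)^{1/2}$ differs from $\sigma_n=(v_n^T\Omega v_n)^{1/2}$ by $o_p(1)$.

In (A.2), the first term is $v_n^T\bar g+o_p(n^{-1/2})$. The third is $O_p(\rho^{-1/2}\varepsilon_n^2)=o_p(r_n)$. The second is at most
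$$
\frac{k_1}nN_1(\hat v;\tilde\beta)+\frac{k_2}nN_2(\hat v;\tilde\beta)=r_n\hat\omega_l-\frac{z\hat\sigma}{\sqrt n}
$$
in absolute value. Use (A.1) and $r_n\ge z/\sqrt n$. Outside an event of vanishing probability, the event in (a) then implies
$$
\pm\sqrt n\,v_n^T\bar g>z\sigma_n+z\epsilon/2 .
$$
The summands of $n\,v_n^T\bar g$ are bounded by $C\rho^{-1/2}=o(\sqrt n)$. Lindeberg's theorem, or Chebyshev's inequality along subsequences where $\sigma_n\to0$, bounds the upper limit of this probability by $\alpha$. □

The lower bound needs two more lemmas.

**Lemma 3.** *If $0\le w<\omega_\theta(a)$, there are $b$ with $a^Tb>w$ and functions $\xi_0,\xi_1,\xi_{2j}$ such that, for all $j$,*
$$
b^T\ell_j=E(\xi_0\mid U,y_j)+E_\Pi(\xi_1\mid U,y_j)-E_\Pi(\xi_1\mid U)+\xi_{2j}(U,y_j). \tag{A.6}
$$
*These functions satisfy $E(\xi_0\mid U)=E(\xi_{2j}\mid U)=0$, $E_\Pi\xi_1=0$, and*
$$
\|\xi_0\|_{L^2(P)}\le\theta_0,\qquad E_\Pi|\xi_1|\le2\theta_1,\qquad \sum_jE|\xi_{2j}|\le2\theta_2 .
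$$

**Proof.** For $\theta=(1,0,0)$, take $\xi_0=a^Th^*/\omega_\theta(a)$ and $b=V_*a/\omega_\theta(a)$, and use (A.5).

Otherwise, consider the Banach space of tuples of conditionally centred integrable functions of $(U,y_j)$. Let $\mathcal C$ be the set of all right sides of (A.6) allowed by the constraints. It is convex, symmetric and bounded. It contains a ball about zero: use $\xi_{2j}$ if $\theta_2>0$, and an additive $\xi_1$ if $\theta_1>0$.

Put $\bar\omega=\sup\{a^Tb:(b^T\ell_j)_j\in\mathcal C\}$. By the Hahn–Banach theorem, the functional $(b^T\ell_j)_j\mapsto a^Tb$ extends to a continuous linear functional bounded by $\bar\omega$ on $\mathcal C$. By the duality of $L^1$ and $L^\infty$, the extension is represented by some $h\in\mathscr H$, and $L(h)=a$.

Its value at the right side of (A.6) is
$$
E(h\xi_0)+E_\Pi(h\xi_1)+\sum_jE(h_j\xi_{2j}).
$$
The suprema of the three terms are $\theta_0\|h\|_2$, $\theta_1N_1(h)$ and $\theta_2N_2(h)$. For the last two, subtract the midrange to get the upper bound, and concentrate the positive and negative masses near the extremes to approach it. Hence $\bar\omega\ge\omega_\theta(a)>w$. □

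**Lemma 4.** *Let $Q$ be a law of $(U,Y)$ with conditional marginal densities $q_j(\cdot\mid U)$, and let $\beta\in\mathbb R^s$. Then $Q$ can be coupled with a law satisfying (1) at $\beta$ so that $U$ is unchanged and $y_j$ changes with probability*
$$
\tfrac12E_Q\int|q_j(y\mid U)-f_j(y;X_S\beta)|\,d\nu(y).
$$

**Proof.** Keep $y_j$ with probability $\min(1,f_j/q_j)$. Otherwise redraw it from the density proportional to $(f_j-q_j)_+$. Do this separately for each $j$. □

**Proof of Theorem 3(b).** Take $b$ from Lemma 3 and $\kappa\in(0,1)$ with $\kappa a^Tb>w$. Put $t=\kappa r_n$ and $\beta^\pm=\beta^*\pm tb$.

Let $\xi_0^n$ be $\xi_01\{|\xi_0|\le1/(4t)\}$, centred given $U$. Then $|t\xi_0^n|\le1/2$ and $\xi_0^n\to\xi_0$ in $L^2(P)$. Moreover,
$$
E|\xi_0^n-\xi_0|\le8t\,E[\xi_0^21\{|\xi_0|>1/(4t)\}]=o(t).
$$
We construct model laws $P^\pm$ whose corrupted samples are within total variation $o(1)$ of independent samples from
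$$
Q^\pm=(1-\delta)(1\pm t\xi_0^n)P+\delta\tilde\Pi . \tag{A.7}
$$
Here $\delta\to0$, and the probability measure $\tilde\Pi$ is the same for both signs. Densities of $(U,y_j)$ below are taken relative to its law under $P$, and remainders are in $L^1$.

*Case 1: $\theta_1+\theta_2>0$.* Take $\delta=t^{1/2}$ and $\tilde\Pi=\Pi$. Truncate and recentre $\xi_1$ to obtain $\xi_1^n\to\xi_1$ in $L^1(\Pi)$, with $E_\Pi\xi_1^n=0$ and $|\xi_1^n|\le t^{-1/2}$. Then
$$
\tilde Q^\pm=Q^\pm\pm t\xi_1^n\Pi
$$
is a probability measure. Under it, $U$ has density $1\pm t\bar\xi$, where $\bar\xi=E_\Pi(\xi_1^n\mid U)$. By (A.6), $(U,y_j)$ has density
$$
1\pm t(b^T\ell_j+\bar\xi-\xi_{2j})+o(t).
$$
Model (1) at $\beta^\pm$, with the same law of $U$, requires the density
$$
(1\pm t\bar\xi)\{1\pm tb^T\ell_j+o(t)\}=1\pm t(b^T\ell_j+\bar\xi)+o(t).
$$
The cross term is negligible because $|t\bar\xi|\le t^{1/2}$.

Lemma 4 gives a model law $P^\pm$ that can be turned into $\tilde Q^\pm$ by changing, on average, at most $t\theta_2+o(t)$ responses per subject. A maximal coupling then turns $\tilde Q^\pm$ into $Q^\pm$ by replacing the subject with probability at most $t\theta_1+o(t)$. This second step is void if $\theta_1=0$.

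Whenever $\theta_i>0$, $i=1,2$, we have $k_i\to\infty$ and $nt\theta_i=\{\kappa+o(1)\}k_i$. If $\theta_2=0$, charge the $o(nt)=o(k_1)$ changed responses to the subject budget. By Chebyshev's inequality, both budgets are respected with probability tending to one. On the exceptional event the adversary does nothing.

*Case 2: $\theta=(1,0,0)$.* Now $t\asymp n^{-1/2}$ and no corruption is used. Choose $c_n\to\infty$ with $c_nt\to0$, and put $\delta=c_nt^2$. By (C6), model (1) at $\beta^\pm$ requires the densities
$$
1\pm tb^T\ell_j+t^2\chi_j+o(t^2),\qquad \chi_j=\frac{(X_Sb)^T\ddot f_j\,(X_Sb)}{2f_j}.
$$
The $\chi_j$ are integrable and centred given $U$. Truncate and recentre them given $U$ to obtain $\chi_j^n\to\chi_j$ in $L^1$, with $|\chi_j^n|\le c_n/m$. Take
$$
\tilde\Pi=\Big(1+c_n^{-1}\sum_j\chi_j^n\Big)\Pi .
$$
Under $Q^\pm$, the law of $U$ is unchanged, and $(U,y_j)$ has density
$$
1\pm(1-\delta)t\,E(\xi_0^n\mid U,y_j)+t^2\chi_j^n=1\pm tb^T\ell_j+t^2\chi_j+o(t^2).
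$$
Lemma 4 gives model laws $P^\pm$ within total variation $o(t^2)=o(1/n)$ of $Q^\pm$. Their $n$-fold products are therefore within $o(1)$.

*The testing step.* In both cases $P^\pm\to P$ in total variation, so the sequences are local. By (A.7), $Q^\pm$ arise from $(1\pm t\xi_0^n)P$ through a common Markov kernel. Testing between them is thus at least as hard as testing between the latter two laws. If $\theta_0=0$, the two laws coincide.

Otherwise $\sqrt n\,t\to\kappa z/\theta_0$, and
$$
\{(1\pm t\xi_0^n)^{1/2}-1\}/t\to\pm\xi_0/2\quad\text{in }L^2(P).
$$
Recall that if $\sqrt n(p_n^{1/2}-1)\to\xi/2$ in $L^2(P)$ for probability densities $p_n$, then under $P$
$$
\sum_i\log p_n(O_i)=n^{-1/2}\sum_i\xi(O_i)-\tfrac12E\xi^2+o_p(1)
$$
(van der Vaart and Wellner, 1996, Lemma 3.10.11). So the testing problem converges to that of two unit-variance normal laws whose means differ by $2\kappa z\|\xi_0\|_2/\theta_0\le2\kappa z$. In all cases, the sum of the two error probabilities of any test has lower limit at least $2\Phi(-\kappa z)>2\alpha$.

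Apply this to the test that chooses $\beta^+$ when $T_n>a^T\beta^*$. An error under $\beta^-$ implies $T_n-a^T\beta^->ta^Tb>r_nw$. An error under $\beta^+$ implies $a^T\beta^+-T_n\ge ta^Tb>r_nw$. This proves (b). □

**Proof of Proposition 1.** We use the standard restricted eigenvalue argument (Bickel et al., 2009). By Hoeffding's inequality, the gradient of the uncorrupted loss at $\beta_0$ has maximum norm at most $4m\sqrt{\log(np)/n}$ with probability tending to one. Corruption adds at most $4mk/n$. So the observed gradient is bounded by $\lambda_0/2$. Similarly, the observed average $\hat H$ corresponding to $H$ has largest entrywise error $O_p(\lambda_0)$.

Let $D(v)\ge0$ be the observed loss at $\beta_0+v$ minus its linearization at $\beta_0$. Suppose that $\|v\|=A\sqrt s\lambda_0$ and that the penalized objective at $\beta_0+v$ is no larger than at $\beta_0$. Then
$$
D(v)\le\tfrac32\lambda_0\|v_S\|_1-\tfrac12\lambda_0\|v_{S^c}\|_1 .
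$$
Hence $\|v\|_1\le4\sqrt s\|v\|=4As\lambda_0\le1$ for large $n$. Taylor's formula gives
$$
D(v)\ge\tfrac12v^T\hat Hv\ge\tfrac12\{c-O_p(s\lambda_0)\}\|v\|^2\ge\tfrac c4\|v\|^2
$$
with probability tending to one. The two bounds contradict each other for $A>6/c$. By convexity, $\|\hat\beta^{(0)}-\beta_0\|=O_p(\sqrt s\lambda_0)=o_p(\lambda_*)$.

The same argument on the columns in $S$ gives $\|\tilde\beta-\beta_{0S}\|=O_p(\varepsilon_n)$. For Gaussian responses with variance $\phi$, we have $E\cos(y_{i1}-x_{i1}^T\beta_0)=e^{-\phi/2}$. The cosine is bounded and Lipschitz, so by (C1) the observed average differs from this value by $O_p(\varepsilon_n)$. Since $\log\phi$ is bounded, its estimate has the same rate. □
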